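\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\Pr}{\mathrm{P}}
\newcommand{\En}{\mathbb{E}_n}
\newcommand{\clip}{\operatorname{clip}}

\title{De-Biased Machine Learning without Sparsity\\ at Almost Every Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study inference on a linear functional of a high-dimensional regression when nothing is sparse. If the regression and the Riesz representer only have $\ell_1$-bounded coefficients in a bounded dictionary of size $p$, the minimax rate at a given sample size is $\sqrt{\log p/n}$, which seems to rule out root-$n$ inference. We show that one distribution can be unfavorable at only a few sample sizes. With no eigenvalue condition on the design, $\ell_1$-regularized de-biased machine learning matches the oracle outside $O(\sqrt{\log p})$ doublings of the sample size, and this count is optimal among all estimators. If just one of the two functions has $\ell_1$-bounded coefficients and the other is an arbitrary bounded function, a new sequential estimator has cumulative squared error $O(\log N+\log p)$ over the first $N$ sample sizes, which is also optimal. For a fixed law and an infinite dictionary, under a polynomial bound on the truncation error, this estimator attains the semi-parametric efficiency bound along a set of sample sizes of logarithmic density one. No estimator does so at all sample sizes.

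\medskip\noindent\textbf{Keywords:} Riesz representer, dense models, Gaussian approximation, double robustness
\end{abstract}

\section{Introduction}

Average treatment effects, policy effects and average derivatives are linear functionals of a regression. De-biased machine learning (DML) estimates such a functional from learners of two functions, the regression and the Riesz representer. Its bias is the inner product of the two learning errors. A basic question is how little must be assumed about the two functions for that bias to be negligible.

Chernozhukov, Newey and Singh \cite{CNS}, henceforth CNS, call a function \emph{dense} if its coefficients in a dictionary of $p$ terms are only known to have bounded $\ell_1$ norm. They prove that one function may be dense if the other is sparse, with effective dimension $o(\sqrt n/\log^{3/2}p)$. Later work weakens the assumption on the dense function but keeps sparsity of the other \cite{BCNZ,LWW,WS}. There is a reason for keeping it. Dense functions have approximate sparsity index $1/2$, and Bradic, Chernozhukov, Newey and Zhu \cite{BCNZ} show that the minimax rate is at best $\sqrt{\log p/n}$ when neither index exceeds $1/2$.

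In such a lower bound the law of the data is chosen after the sample size. We ask what happens when the law is chosen first. The $\ell_1$ norm then acts as a budget: a law that spends it to create bias at one sample size cannot spend it again at a much larger one. This leads to the following results.
\begin{enumerate}
\item \emph{A conservation law for the Lasso.} For any bounded design, and under misspecification, $\sqrt n$ times the mean square error of the $\ell_1$-regularized learner, summed over all doublings of $n$ beyond a power of $\log p$, is $O(\sqrt{\log p})$. The usual slow rate gives this bound for one term of the sum (Theorem~\ref{th:area}).
\item \emph{Both functions may be dense.} Ordinary DML gives valid and efficient Gaussian inference outside $O(\sqrt{\log p})$ doublings of $n$, uniformly over the model (Theorem~\ref{th:dml}).
\item \emph{One function may be dense and the other arbitrary.} A sequential estimator, which is not told which is which, has cumulative risk $O(\log N+\log p)$. Adding up the minimax risks at each sample size would give $\log N\cdot\log p$. For a fixed law the estimator is efficient at almost every sample size (Theorems~\ref{th:cum} and~\ref{th:eff}).
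\item \emph{These statements are sharp.} No estimator improves the orders $\sqrt{\log p}$ and $\log N+\log p$ in high dimensions, and ``almost every'' cannot be replaced by ``every'' (Theorem~\ref{th:lower}).
\end{enumerate}
The results have limits. The exceptional sample sizes depend on the law, so nothing is promised for the worst law at one given $n$. In the third item the risk bound is uniform over the model, but efficiency is proved only for each fixed law.

Section~\ref{sec:over} defines the problem and gives the main idea. Sections~\ref{sec:dense} and~\ref{sec:one} contain the estimation theory, and Section~\ref{sec:sharp} the lower bounds. Appendix~\ref{sec:rel} discusses related work, and the remaining appendices contain the proofs.

\section{Overview of target functionals and of the approach}\label{sec:over}

\subsection{Target functionals and orthogonal representation}

We observe i.i.d.\ copies $W_1,W_2,\dots$ of $W\sim P$, where $W$ contains an outcome $Y$ and regressors $X$. Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(P)$, $|\cdot|_q$ for the $\ell_q$ norm, and $\En$ for the average over $n$ observations. The dictionary $b=(b_j)_{j\le p}$ consists of functions of $X$ with $|b_j|\le1$, and $p\ge3$. Nothing is assumed about the eigenvalues of $G=\E\, b(X)b(X)'$.

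The target is $\theta_0=\E\, m(W,\gamma_0)$, where $\gamma_0$ is the regression or projection of $Y$ and $\gamma\mapsto m(w,\gamma)$ is a known linear map. The Riesz representer $\alpha_0$ satisfies $\E\, m(W,\gamma)=\langle\alpha_0,\gamma\rangle$. The orthogonal score and its bias are
\begin{equation}\label{eq:score}
\psi(W;\gamma,\alpha)=m(W,\gamma)+\alpha(X)\{Y-\gamma(X)\},\qquad
\E\,\psi(W;\gamma,\alpha)-\theta_0=-\langle\alpha-\alpha_0,\gamma-\gamma_0\rangle .
\end{equation}
The \emph{oracle} is $\bar\theta_n=\En\psi(W;\gamma_0,\alpha_0)$. Its variance is $\sigma^2/n$, where $\sigma^2=\operatorname{Var}\psi(W;\gamma_0,\alpha_0)$ is the efficiency bound in the unrestricted model \cite{Newey,CNS}.

\begin{example}[Treatment effects]\label{ex:ate}
Let $X=(D,Z)$ with binary $D$ and propensity score $\pi(Z)$. The mean treated outcome has $m(W,\gamma)=\gamma(1,Z)$ and $\alpha_0=D/\pi(Z)$. The average treatment effect has $m(W,\gamma)=\gamma(1,Z)-\gamma(0,Z)$. For bounded $Y$ and $\pi$ bounded away from $0$ and $1$, both satisfy the boundedness and continuity conditions below.
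\end{example}

\subsection{Counting sample sizes}

\begin{definition}[Logarithmic measure]
For a set $\mathcal N$ of positive integers let $\mu(\mathcal N)=\sum_{n\in\mathcal N}1/n$, and let $H_N=\mu([1,N])$. The set has \emph{logarithmic density one} if $\mu(\mathcal N\cap[1,N])/H_N\to1$.
\end{definition}

Every doubling $(n,2n]$ has measure between $1/2$ and $\log2$, so $\mu$ counts doublings.

\subsection{Informal preview}

Suppose that $G$ were known and that the normalized noise in the empirical moments were the same vector $x$ at every sample size. The error $\delta_\kappa$ of least squares over an $\ell_1$ ball of radius $B$ would then maximize $x'\delta-\kappa\,\delta'G\delta/2$, with $\kappa=\sqrt n$. The maximal value lies between $0$ and $2B|x|_\infty$, and its derivative in $\kappa$ is $-\delta_\kappa'G\delta_\kappa/2$. Hence
\begin{equation}\label{eq:toy}
\int_0^\infty\delta_\kappa'G\delta_\kappa\,d\kappa\le4B|x|_\infty .
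\end{equation}
With real data the law of the noise changes with $n$. The argument telescopes, so bounds up to constant factors do not suffice. We prove a Gaussian approximation to the maximal value with additive error.

When one function is arbitrary it cannot be learned at any rate, and the bias depends on how well the weights balance each $b_j$. The standardized imbalance of the worst $b_j$ is of order $\sqrt{\log p}$. We choose the weights so that no $b_j$ is badly balanced at many sample sizes. A fixed $\ell_1$ combination of the $b_j$ inherits this property.

\section{Estimation and inference when both functions are dense}\label{sec:dense}

\subsection{Model and estimators}

In this section $\gamma_0$ and $\alpha_0$ are best linear approximations, as for the penultimate target of CNS, and \eqref{eq:score} holds on the span of $b$. Fix $A,B\ge1$.

\begin{itemize}
\item[DD] \emph{We have $|Y|\le A$, $|m(W,b_j)|\le A$ for all $j$, and $\|m(W,\gamma)\|\le A\|\gamma\|$ on the span of $b$. Further, $\gamma_0=b'\beta_0$ and $\alpha_0=b'\rho_0$, where $G\beta_0=\E\, Yb(X)$, $G\rho_0=\E\, m(W,b)$, and $|\beta_0|_1,|\rho_0|_1\le B$.}
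\end{itemize}

\begin{definition}[Regularized learners and DML]\label{def:lasso}
Let $(M,t_0)$ be $(Yb(X),\beta_0)$ or $(m(W,b),\rho_0)$, and let $\hat G=\En bb'$. For a constant $\lambda\ge0$ that does not depend on $n$, let
\[
\hat t_n\in\arg\min_{|t|_1\le B}\Big\{\tfrac12t'\hat Gt-t'\En M+\frac{\lambda}{\sqrt n}|t|_1\Big\}.
\]
Split the sample into folds of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Evaluate $\psi$ at each observation with the two learners fitted on the other fold. Let $\hat\theta_n$ and $\hat\sigma_n^2$ be the mean and variance of these $n$ scores.
\end{definition}

This covers the Lasso learners of \cite{AutoDML}. If $\lambda>0$ and $\lambda\ge2\sqrt n|\En M-\hat Gt_0|_\infty$, every unconstrained minimizer has $\ell_1$ norm at most $3|t_0|_1$. So for $B\ge3|t_0|_1$ and $\lambda$ a large multiple of $\sqrt{\log p}$, the constraint has no effect with probability at least $1-1/p$.

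\subsection{Main results}

\begin{theorem}[Conservation law]\label{th:area}
Suppose DD holds, and let $\nu^2=\max_j\operatorname{Var}(M_j-b_jb't_0)$. For $n_0\ge\log^2p$,
\[
\sum_{n\ge n_0}\frac1n\,\sqrt n\,\E\|b'(\hat t_n-t_0)\|^2\le180B\big(2\nu\sqrt{2\log(2p)}+\lambda\big)+C\Big(\frac{\log^{16}p}{n_0}\Big)^{1/14},
\]
where $C$ depends only on $A$ and $B$.
\end{theorem}

\begin{theorem}[Gaussian inference without sparsity]\label{th:dml}
Suppose DD holds and $\sigma\ge1/A$. Let $\varepsilon_n$ be the Kolmogorov distance between the law of $\sqrt n(\hat\theta_n-\theta_0)/\hat\sigma_n$ and $N(0,1)$. Then, with $C$ depending only on $A$ and $B$,
\[
\sum_{n\ge2\lceil\log^9p\rceil}\frac1n\Big\{\sqrt n\,\E|\hat\theta_n-\bar\theta_n|+\varepsilon_n^2\Big\}\le C\big(\sqrt{\log p}+\lambda\big).
\]
\end{theorem}

Take $\lambda=O(\sqrt{\log p})$. The sample sizes in this range with $\varepsilon_n>\varepsilon$ have measure $O(\varepsilon^{-2}\sqrt{\log p})$. If $\log p=o(\log^2N)$, they are a vanishing fraction of $[\sqrt N,N]$, uniformly over DD. This includes $p=N^{c}$ for every fixed $c$.

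\begin{remark}[Effective dimension does not give the result]
Let $e_0,e_1,\dots$ be independent random signs, $b_1=e_0/2$, and $b_{k+1}=(e_0+2^{-k/2}e_k)/2$. Let $b't_0=b_1$. Moving the unit coefficient from $b_1$ to $b_{k+1}$ preserves the $\ell_1$ norm and gives $\delta'G\delta=|G\delta|_\infty=2^{-k}/4$. The effective dimension of CNS at noise level $v$ is therefore at least $1/(2v)$ for all $v\in[2^{-p},1/4)$. Their bound is then of the order of the slow rate at all these noise levels, whereas Theorem~\ref{th:area} still applies.
\end{remark}

\section{Estimation and inference when one function is unrestricted}\label{sec:one}

\subsection{Model}

Now $p=\infty$ is allowed. We take $m(w,\cdot)$ to be defined on all bounded measurable functions, and jointly measurable along measurably parameterized families of them.

\begin{itemize}
\item[DU] \emph{(a) We have $|Y|\le A$, $\gamma_0=\E[Y\mid X]$ and $|\alpha_0|\le A$. For every bounded $\gamma$, $\E\, m(W,\gamma)=\langle\alpha_0,\gamma\rangle$, $|m(W,\gamma)|\le A\sup|\gamma|$, and $\|m(W,\gamma)\|\le A\|\gamma\|$.
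(b) At least one of $\gamma_0$ and $\alpha_0$ equals $\sum_jt_jb_j$ with $|t|_1\le B$.}
\end{itemize}

The other function need not be smooth, sparse, or close to the span of the dictionary.

\subsection{Estimator}

Process the observations in order. At step $i$ let $\hat\gamma_i,\hat\alpha_i$ be any pilot learners bounded by $A$ and computed from $W_1,\dots,W_{i-1}$. They may be zero. We adjust them to functions $\tilde\gamma_i,\tilde\alpha_i$ with the same two properties, and report
\[
\tilde\theta_n=\frac1n\sum_{i\le n}\psi(W_i;\hat\gamma_i,\tilde\alpha_i).
\]
The adjustment monitors three kinds of residual:
\begin{gather*}
R_i(\phi)=m(W_i,\phi)-\tilde\alpha_i(X_i)\phi(X_i),\qquad Q_i(\phi)=\phi(X_i)\{Y_i-\tilde\gamma_i(X_i)\},\\
\Delta_i=\psi(W_i;\hat\gamma_i,\tilde\alpha_i)-\psi(W_i;\tilde\gamma_i,\hat\alpha_i).
\end{gather*}
The first two are bounded by $2A\sup|\phi|$ and the third by $6A^2$. A \emph{stream} $(\xi_i)$ is a sequence of such residuals divided by a deterministic bound, so that $|\xi_i|\le1$. To form that bound we use $A$ for a pilot and the $\ell_1$ norm of the coefficients for a combination of the $b_j$. Write $S_n=\sum_{i\le n}\xi_i$.

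A \emph{bettor} on a stream has its capital multiplied by $1+u_i\xi_i$ at step $i$. We use two types.
\begin{itemize}
\item \emph{Type I} bets $u_i=S_{i-1}/(4i)$. There is one on each of the streams $\Delta_i$, $R_i(\hat\gamma_i)$, $Q_i(\hat\alpha_i)$, $R_i(b_1)$, $Q_i(b_1)$, $R_i(b_2)$, and so on. The $k$th in this list starts with capital $1/(8k^2)$.
\item \emph{Type II} has an integer scale $g\ge1$. With $q(y)=\sqrt{1+y^2}-1$, it bets $u_i=gi^{-1/2}q'(gi^{-1/2}S_{i-1})$ for $i\ge4g^2$, and nothing before. There is one for each $g$ on each of the streams $\Delta_i$, $R_i(\hat\gamma_i-\phi)$ and $Q_i(\hat\alpha_i-\phi)$, where $\phi$ runs over finite rational combinations of the $b_j$. Their starting capitals are positive and sum to at most $1/4$.
\end{itemize}
Let $\Phi_i$ be $1/2$ plus the total capital after step $i$. Then $\Phi_0\le1$ and $\Phi_i\ge1/2$. Since $R_i$ and $Q_i$ are linear,
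\begin{equation}\label{eq:ratio}
\Phi_i/\Phi_{i-1}=1+R_i(f_i)+Q_i(h_i)+v_i\Delta_i .
\end{equation}
Here the functions $f_i,h_i$ and the scalar $v_i$ are capital-weighted sums of the bets. These sums converge uniformly and depend only on the first $i-1$ observations.

\begin{definition}[Sequentially balanced learners]\label{def:seq}
Let $\clip$ denote projection onto $[-A,A]$. At each $x$, define $(\tilde\alpha_i,\tilde\gamma_i)$ by
\[
\tilde\alpha_i=\clip\big[\hat\alpha_i+i\{f_i-v_i(\tilde\gamma_i-\hat\gamma_i)\}\big],\qquad
\tilde\gamma_i=\clip\big[\hat\gamma_i+i\{h_i+v_i(\tilde\alpha_i-\hat\alpha_i)\}\big].
\]
\end{definition}

Substituting the second equation into the first sets $\tilde\alpha_i(x)$ equal to a continuous nonincreasing function of itself. So the solution exists, is unique, and is measurable. The procedure uses neither $B$ nor knowledge of which function is dense.

\subsection{Main results}

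\begin{theorem}[Cumulative risk]\label{th:cum}
Suppose DU holds with $p<\infty$. For any pilots and all $N\ge1$,
\[
\sum_{n\le N}\E(\tilde\theta_n-\theta_0)^2\le CB^2(\log N+\log p),
\]
where $C$ depends only on $A$.
\end{theorem}

When $p$ is polynomial in $N$, the $\mu$-average of $n\E(\tilde\theta_n-\theta_0)^2$ over $[1,N]$ is therefore bounded. This theorem needs only the Type I bettors, and in Example~\ref{ex:ate} they cost $O(p)$ operations per observation.

\begin{theorem}[Efficiency at almost every sample size]\label{th:eff}
Fix a law satisfying DU with $p=\infty$, and suppose that
\begin{equation}\label{eq:tail}
\Big\|\sum_{j>J}t_jb_j\Big\|=O(J^{-a})\quad\text{for some }a>0.
\end{equation}
Suppose $\E\|\hat\gamma_i-\gamma_0\|^2+\E\|\hat\alpha_i-\alpha_0\|^2\to0$, at any rate. Then there is a set $\mathcal N$ of logarithmic density one such that, as $n\to\infty$ in $\mathcal N$,
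\[
\sqrt n\,\E|\tilde\theta_n-\bar\theta_n|\to0,\qquad\text{and hence}\qquad\sqrt n(\tilde\theta_n-\theta_0)\to_dN(0,\sigma^2).
\]
The sample variance of the scores $\psi(W_i;\hat\gamma_i,\hat\alpha_i)$ is consistent for $\sigma^2$.
\end{theorem}

Condition \eqref{eq:tail} says only that polynomially many terms approximate the dense function to accuracy $1/n$. The exponent is unknown and may be arbitrarily small. Consistent pilots exist for every law when $X$ takes values in a standard Borel space. For example, take refining partitions that generate the $\sigma$-field and have $o(i)$ cells. On a cell $I$, use the clipped ratios of the sample means of $Y1_I$ and $m(W,1_I)$ to that of $1_I$.

Theorem~\ref{th:cum} extends to perfectly localized parameters. Let $V\in\mathbb R^d$ be a function of $X$, let $0<s\le1$, and let $P_k$ be the law of $W$ given $|V-v_0|_\infty\le k^{-1/(2s)}$. Scan the data, and take as the $k$th input the next observation that falls in this window.

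\begin{corollary}[Perfectly localized parameters]\label{cor:loc}
Suppose DU holds under every $P_k$, with the same $\gamma_0,\alpha_0,t$ and $p<\infty$. Suppose $|\E_{P_k}m(W,\gamma_0)-\tau|\le Ak^{-1/2}$. Then $\sum_{k\le K}\E(\tilde\theta_k-\tau)^2\le CB^2(\log K+\log p)$.
\end{corollary}

This applies to a conditional average treatment effect at $v_0$ that is H\"older of order $s$, when $V$ is a function of $Z$. If $V$ has a density bounded above and below near $v_0$, then $k$ inputs use on average $n\asymp k^{1+d/(2s)}$ observations. A squared error of order $1/k$ is thus the oracle rate $n^{-2s/(2s+d)}$.

\section{Sharpness}\label{sec:sharp}

The lower bounds hold for the mean treated outcome in Example~\ref{ex:ate}, with $Z_j\in\{-1,1\}$ and dictionary $(D,DZ_1,DZ_2,\dots)$. Let $\mathcal P_p$ be the laws for which both $\gamma_0$ and $\alpha_0$ are dense, DU holds with $A=B=3$, and $\sigma\ge1/3$. For finite $p$ these laws also satisfy DD.

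\begin{theorem}[Exceptional sample sizes are unavoidable]\label{th:lower}
There are absolute constants $c>0$ and $N_0$ with the following property. Let $\check\theta_n=\check\theta_n(W_1,\dots,W_n)$, $n\ge1$, be any estimators.

(i) Let $N\ge N_0$, $p\ge N^2$, $\log p\le N^{1/4}$, and $1\le T\le\sqrt{\log p}/100$. Some $P\in\mathcal P_p$ satisfies
\[
\mu\Big\{n\in[\sqrt N,N]:\Pr\big(\sqrt n|\check\theta_n-\theta_0|\ge T\big)\ge\tfrac18\Big\}\ge c\min\Big(\log N,\frac{\sqrt{\log p}}T\Big).
\]

(ii) Let $1\le T_n=o(\sqrt{\log n})$. Some $P\in\mathcal P_\infty$, for which both functions satisfy \eqref{eq:tail}, has
\[
\limsup_{n\to\infty}\Pr\big(\sqrt n|\check\theta_n-\theta_0|\ge T_n\big)\ge1/4.
\]
\end{theorem}

Take $T$ to be a large constant in (i), with $N$ large. By Chebyshev's inequality, $\sqrt n|\bar\theta_n-\theta_0|$ exceeds $T/2$ with probability at most $1/16$. So $\sqrt n\,\E|\check\theta_n-\bar\theta_n|\ge T/32$ on the displayed set, and the order $\sqrt{\log p}$ in Theorem~\ref{th:dml} is optimal for $\log p\le\log^2N$. In the range of (i), \emph{the oracle can be matched on all but a vanishing fraction of $[\sqrt N,N]$, uniformly over $\mathcal P_p$, if and only if $\log p=o(\log^2N)$.}

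Taking $T=\sqrt{\log p}/100$ gives a cumulative risk of at least a constant times $\log p\asymp\log N+\log p$, which matches Theorem~\ref{th:cum}. Part (ii) shows that the exceptional set in Theorem~\ref{th:eff} cannot be removed. We do not know whether the bias can be made negligible outside $O(\sqrt{\log p})$ doublings when only one function is dense.

\appendix

\section{Related work}\label{sec:rel}

\subsection{De-biased estimation}

The score \eqref{eq:score} comes from \cite{Newey,DML}, and the dense model and the regularized representer from CNS and \cite{AutoDML}. Several methods leave one function unrestricted. They need the other to have $o(\sqrt n/\log p)$ nonzero coefficients \cite{AIW,WS,LWW}, or to lie in a Donsker class \cite{HW}. The upper bounds in \cite{BCNZ} need an approximate sparsity index above $1/2$. Gu, Yin, Cai and Fan \cite{Gu} allow a general regression class and obtain a remainder equal to its approximation error plus its squared critical radius. For an $\ell_1$ ball the latter can be of order $\sqrt{\log p/n}$. Bias-aware intervals under an $\ell_1$ bound have that length too \cite{AKK}. None of these results gives root-$n$ inference under DD or DU. By Theorem~\ref{th:lower}, no result that covers every sample size can.

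\subsection{Sources of the techniques}

The slow rate without design conditions is in \cite{Chat13}, and the variational description of constrained least squares in \cite{Chat14}. For the Gaussian sequence model we recall identities like \eqref{eq:toy} from the recent preprints \cite{PZ,Zadik}, and we claim no novelty for \eqref{eq:toy} itself. The new step is its transfer to a random design and non-Gaussian noise. This uses Lindeberg's method with a smoothed maximum, in the spirit of \cite{CCK}, but for a quadratic program over a simplex. Lemma~\ref{lem:iso} is a weak form of known bounds for $\ell_1$ balls \cite{BMN}, proved here by Maurey's sampling argument.

Choosing predictions so that a portfolio of bettors cannot gain is defensive forecasting \cite{VTS}. The Type I bet is a fraction of the Krichevsky--Trofimov bet; see \cite{OP}. Adjusting both learners is suggested by the double calibration of \cite{LWW}. Cumulative risk under a fixed law is a standard criterion in information theory \cite{BH}. Each block of our lower bound is a sparse mixture of the kind used in \cite{CG,BCNZ}, placed in a missing-data model as in \cite{RTLV}.

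\section{Proofs for Section~\ref{sec:dense}}

Here $C$ depends only on $A$ and $B$. Write $\delta=t-t_0$, and for $x\in\mathbb R^p$ and $\kappa\ge0$ define
\[
L(t;x)=x'\delta-\lambda(|t|_1-|t_0|_1),\qquad
V(x,\kappa)=\max_{|t|_1\le B}\big\{L(t;x)-\tfrac\kappa2\delta'G\delta\big\}.
\]
The function $V$ is continuous and nonincreasing in $\kappa$, and
\begin{equation}\label{eq:range}
0\le V(x,\kappa)\le2B|x|_\infty+\lambda B.
\end{equation}
Let $\zeta=M-bb't_0$. It has mean zero and $|\zeta|_\infty\le A+B$. Put $x_n=\sqrt n\,\En\zeta$, and let $\mathsf Z$ be a centered Gaussian vector with the covariance of $\zeta$.

\subsection{Two lemmas}

\begin{lemma}[Gaussian approximation of the value]\label{lem:clt}
For $n\ge\log^2p$ and $0\le\kappa\le5\sqrt n$,
\[
|\E V(x_n,\kappa)-\E V(\mathsf Z,\kappa)|\le C(\log^{16}p/n)^{1/14}.
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: Smoothing.} Write $t=\mathsf Tw$, where $\mathsf T=B[I,-I,0]$ and $w$ lies in the simplex of $\mathbb R^{2p+1}$. Replacing $|t|_1$ by the linear function $B\sum_{j\le2p}w_j$ does not change the maximum. Add $-\omega\sum_jw_j\log w_j$ to the objective, where $0<\omega\le1$, and call the new maximum $V_\omega(x)$. Then $0\le V_\omega-V\le\omega\log(2p+1)$. The maximizer $w$ is unique and has positive coordinates. It is smooth in $x$ by the implicit function theorem.

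\textbf{Step 2: Third derivative.} Fix a direction $h$ with $|h|_\infty\le1$, and use dots for derivatives along it. Put $y=\mathsf T'h$ and $K=\mathsf T'G\mathsf T$. Then $|y|_\infty\le B$, and $K$ is positive semidefinite with $K_{jj}\le B^2$. Let $r_j=\dot w_j/w_j$, so that $\sum_jw_jr_j=0$, and let $\mathsf H=\kappa K+\omega\operatorname{diag}(1/w)$. Differentiating the first-order conditions once and twice gives
\begin{equation}\label{eq:foc}
\mathsf H\dot w=y+c_1\mathbf 1,\qquad \mathsf H\ddot w=\omega(r_j^2)_j+c_2\mathbf 1
\end{equation}
for some scalars $c_1,c_2$. Also $\mathbf 1'\dot w=\mathbf 1'\ddot w=0$. Multiplying the first equation by $\dot w$ yields
\[
\kappa\,\dot w'K\dot w+\omega\sum_jw_jr_j^2=y'\dot w\le B\Big(\sum_jw_jr_j^2\Big)^{1/2}.
\]
Both terms on the left are therefore at most $B^2/\omega$. By Cauchy--Schwarz for $K$,
\[
\kappa|(K\dot w)_j|\le\kappa B(\dot w'K\dot w)^{1/2}\le B^2\sqrt{\kappa/\omega}.
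\]
The first equation in \eqref{eq:foc} says that $\omega r$ is the vector $y-\kappa K\dot w$ minus its $w$-weighted mean. Thus $|r|_\infty\le2(B+B^2\sqrt{\kappa/\omega})/\omega$.

The envelope theorem gives $\dot V_\omega=y'w-h't_0$. By \eqref{eq:foc},
\[
\dddot V_\omega=y'\ddot w=\dot w'\mathsf H\ddot w=\omega\sum_jw_jr_j^3 .
\]
Consequently $|\dddot V_\omega|\le B^2|r|_\infty/\omega\le Cn^{1/4}\omega^{-5/2}$, uniformly in $x$.

\textbf{Step 3: Replacement.} Replace the $n$ copies of $\zeta$ in $x_n$, one at a time, by independent copies of $\mathsf Z$. The Taylor terms of orders one and two have equal expectations. Since $\E|\zeta|_\infty^3+\E|\mathsf Z|_\infty^3\le C\log^{3/2}p$, the total error is at most
\[
C\omega\log p+Cn^{-1/4}\omega^{-5/2}\log^{3/2}p .
\]
Take $\omega=(\log^2p/n)^{1/14}$.
\end{proof}

\begin{lemma}[Empirical and population norms]\label{lem:iso}
For $n\ge\log p$ there is $U_n\ge0$ with $\E U_n\le C(\log p/n)^{3/5}$ such that, for all $|\delta|_1\le2B$,
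\[
\delta'\hat G\delta\le5\,\delta'G\delta+U_n,\qquad\delta'G\delta\le5\,\delta'\hat G\delta+U_n .
\]
\end{lemma}

\begin{proof}
Let $z=\log p/n$, $\tau=z^{1/10}$ and $s=\lceil z^{-2/5}\rceil$. The function $f=b'\delta/(2B)$ lies in the convex hull of $\{0,\pm b_j\}$. Split $u^2=\varphi_1(u)+\varphi_2(u)$, where $\varphi_2(u)=(|u|-\tau)_+^2$. Then $\varphi_1$ is $2\tau$-Lipschitz and $0\le\varphi_1(u)\le u^2$. By symmetrization and contraction, $U'=\sup_f|(\En-\E)\varphi_1(f)|$ has mean at most $C\tau\sqrt z$.

There are at most $(2p+1)^s$ averages $\bar f$ of $s$ elements of $\{0,\pm b_j\}$. Let $U''$ be the largest positive part, over these, of
\[
\En\varphi_2(\bar f)-2\E\varphi_2(\bar f)\quad\text{and}\quad\E\varphi_2(\bar f)-2\En\varphi_2(\bar f).
\]
Since $0\le\varphi_2(\bar f)\le1$, Bernstein's inequality shows that each difference exceeds $y>0$ with probability at most $e^{-ny/C}$. So $\E U''\le Csz$.

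Given $f$, draw the $s$ elements independently with mean $f$, and write $\E^*$ for expectation over this draw. Pointwise, $\E^*(\bar f-f)^4\le C/s^2$. Convexity of $\varphi_2$ and the bound $(|u|-\tau)_+\le u^2/\tau$ give
\[
\varphi_2(f)\le\E^*\varphi_2(\bar f)\le2f^2+2\E^*(\bar f-f)^4/\tau^2\le2f^2+C(s\tau)^{-2}.
\]
Combining these bounds,
\[
\En f^2\le\E\varphi_1(f)+U'+2\E^*\E\varphi_2(\bar f)+U''\le5\E f^2+U'+U''+C(s\tau)^{-2}.
\]
The same holds with $\En$ and $\E$ exchanged. Each error term has mean at most $Cz^{3/5}$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:area}}

Let $e_n=\|b'(\hat t_n-t_0)\|^2$. The learner $\hat t_n$ maximizes $L(t;x_n)-\sqrt n\,\delta'\hat G\delta/2$. By the two inequalities of Lemma~\ref{lem:iso}, the maximum is at least $V(x_n,5\sqrt n)-\sqrt nU_n/2$ and at most $L(\hat t_n;x_n)-\sqrt n(e_n-U_n)/10$. By the definition of $V$,
\[
L(\hat t_n;x_n)\le V(x_n,\sqrt n/10)+\sqrt n\,e_n/20 .
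\]
Together these give
\[
\sqrt n\,e_n\le20\big\{V(x_n,\sqrt n/10)-V(x_n,5\sqrt n)+\sqrt n\,U_n\big\}.
\]
Put $v(\kappa)=\E V(\mathsf Z,\kappa)$, a function that does not depend on $n$. Lemmas~\ref{lem:clt} and~\ref{lem:iso} imply
\[
\sqrt n\,\E e_n\le20\{v(\sqrt n/10)-v(5\sqrt n)\}+C(\log^{16}p/n)^{1/14}.
\]
Multiply by $1/n$ and sum over $n\ge n_0$. A given $\kappa$ lies in $[\sqrt n/10,5\sqrt n]$ only if $\kappa^2/25\le n\le100\kappa^2$. These $n$ have measure at most $1+\log2500<9$. Since $v$ is nonincreasing and nonnegative, the first term contributes at most $180\,v(0)$. Finally, use \eqref{eq:range} and $\E|\mathsf Z|_\infty\le\nu\sqrt{2\log(2p)}$. \qed

\subsection{Proof of Theorem~\ref{th:dml}}

Let $\bar e_k$ be the sum of the expected squared errors of the two learners fitted on $k$ observations. Put
\[
a_n=\sqrt n\,(\bar e_{\lfloor n/2\rfloor}+\bar e_{\lceil n/2\rceil})+n^{-1/2}.
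\]
Theorem~\ref{th:area} with $n_0=\lceil\log^9p\rceil$ gives $\sum_{n\ge2n_0}a_n/n\le C(\sqrt{\log p}+\lambda)$.

Condition on one fold, with fitted learners $\hat\gamma,\hat\alpha$. On the other fold the differences between estimated and oracle scores are i.i.d. By \eqref{eq:score} and DD, their mean and their second moment are both at most $C(\|\hat\gamma-\gamma_0\|^2+\|\hat\alpha-\alpha_0\|^2)$ in absolute value. Since $\sqrt y\le\sqrt n\,y+n^{-1/2}$, we get $\sqrt n\,\E|\hat\theta_n-\bar\theta_n|\le Ca_n$.

The sample standard deviation is $1$-Lipschitz in the empirical $L^2$ norm. The oracle scores are bounded and $\sigma\ge1/A$, so also $\E|\hat\sigma_n/\sigma-1|\le Ca_n$. By Markov's inequality, both $\sqrt n|\hat\theta_n-\bar\theta_n|$ and $|\hat\sigma_n/\sigma-1|$ are at most $\sqrt{a_n}$ outside an event of probability $C\sqrt{a_n}$. The Berry--Esseen theorem for $\bar\theta_n$ now gives $\varepsilon_n\le C\sqrt{a_n}$. \qed

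\section{Proofs for Section~\ref{sec:one}}

\subsection{Two lemmas}

The first lemma is deterministic. It says that a bettor gains if the partial sums of its stream are often large.

\begin{lemma}[Gains of the bettors]\label{lem:bet}
Let $|\xi_i|\le1$ and $K_N=\prod_{i\le N}(1+u_i\xi_i)$. For Type I and Type II respectively,
\begin{align}
\sum_{n\le N}\frac{S_n^2}{n^2}&\le32\log K_N+4H_N,\label{eq:I}\\
\sum_{n\le N}\frac{|S_n|}{n^{3/2}}&\le\frac{4\log K_N+H_N}g+6g\sum_{i\le N}\frac{\xi_i^2}i+C_g,\label{eq:II}
\end{align}
where $C_g$ depends only on $g$.
\end{lemma}

\begin{proof}
In both cases $|u_i|\le1/2$, so $\log(1+u_i\xi_i)\ge u_i\xi_i-u_i^2\xi_i^2$.

For Type I, $u_i\xi_i=(S_i^2-S_{i-1}^2-\xi_i^2)/(8i)$. Summation by parts gives
\[
\sum_{i\le N}u_i\xi_i\ge\frac18\sum_{n\le N}\frac{S_n^2}{n(n+1)}-\frac{H_N}8,
\qquad\text{while}\qquad
\sum_{i\le N}u_i^2\le\frac1{16}\sum_{n\le N}\frac{S_n^2}{n(n+1)}.
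\]
Since $n(n+1)\le2n^2$, \eqref{eq:I} follows.

For Type II, put $q_i(S)=q(gS/\sqrt i)$. As $|q'|\le1$ and $q''\le1$, for $i\ge4g^2$ we have
\[
\log(1+u_i\xi_i)\ge q_i(S_i)-q_i(S_{i-1})-\frac{3g^2\xi_i^2}{2i}.
\]
The function $q$ is convex and nonnegative, with $q(0)=0$ and $q(y)\ge|y|-1$. Hence
\[
q_n(S)-q_{n+1}(S)\ge\Big(1-\sqrt{\tfrac n{n+1}}\Big)q_n(S)\ge\frac1{4n}\Big(\frac{g|S|}{\sqrt n}-1\Big).
\]
Sum by parts and multiply by $4/g$. The initial boundary term and the terms with $n<4g^2$ are absorbed in $C_g$.
\end{proof}

The second lemma says that the bettors together gain little, and that the adjustment does not damage the pilots. Put
\[
\Lambda_N=\log(2\Phi_N)\ge0,\quad
\eta_i^2=\|\hat\alpha_i-\alpha_0\|^2+\|\hat\gamma_i-\gamma_0\|^2,\quad
d_i^2=\|\tilde\alpha_i-\alpha_0\|^2+\|\tilde\gamma_i-\gamma_0\|^2 .
\]

\begin{lemma}[Total capital]\label{lem:cap}
Under DU(a),
\[
\E\Lambda_N+\sum_{i\le N}\frac{\E d_i^2}{2i}\le\log2+\sum_{i\le N}\frac{\E\eta_i^2}{2i}.
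\]
\end{lemma}

\begin{proof}
Condition on the first $i-1$ observations. The means of $R_i(f_i)$ and $Q_i(h_i)$ are $\langle\alpha_0-\tilde\alpha_i,f_i\rangle$ and $\langle\gamma_0-\tilde\gamma_i,h_i\rangle$. By \eqref{eq:score}, the mean of $\Delta_i$ is
\[
\langle\gamma_0-\tilde\gamma_i,\tilde\alpha_i-\hat\alpha_i\rangle-\langle\alpha_0-\tilde\alpha_i,\tilde\gamma_i-\hat\gamma_i\rangle .
\]
So by \eqref{eq:ratio} the mean of $\Phi_i/\Phi_{i-1}-1$ is
\[
\big\langle\alpha_0-\tilde\alpha_i,\;f_i-v_i(\tilde\gamma_i-\hat\gamma_i)\big\rangle+\big\langle\gamma_0-\tilde\gamma_i,\;h_i+v_i(\tilde\alpha_i-\hat\alpha_i)\big\rangle .
\]
If $\tilde y=\clip(\hat y+ik)$ and $|y_0|\le A$, the projection inequality gives
\[
ik(y_0-\tilde y)\le(\tilde y-\hat y)(y_0-\tilde y)\le\tfrac12\{(y_0-\hat y)^2-(y_0-\tilde y)^2\}.
\]
Apply this pointwise to both equations of Definition~\ref{def:seq}. The mean above is then at most $(\eta_i^2-d_i^2)/(2i)$. Use $\log y\le y-1$, sum over $i$, and recall that $\Phi_0\le1$.
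\end{proof}

A bettor with starting capital $\pi_0$ has $\log K_N\le\Lambda_N+\log(1/\pi_0)$. Since $\eta_i^2\le8A^2$, Lemma~\ref{lem:cap} and \eqref{eq:I} show that the $k$th Type I stream satisfies
\begin{equation}\label{eq:once}
\sum_{n\le N}\frac{\E S_n^2}{n^2}\le C(H_N+\log k),
\end{equation}
with $C$ depending only on $A$.

\subsection{Proof of Theorem~\ref{th:cum} and Corollary~\ref{cor:loc}}

Let $z_i=\psi(W_i;\hat\gamma_i,\tilde\alpha_i)-\psi(W_i;\gamma_0,\alpha_0)$, so that $\tilde\theta_n-\bar\theta_n=n^{-1}\sum_{i\le n}z_i$. With functions evaluated at $X_i$, direct expansion gives two identities:
\begin{align}
z_i&=(\tilde\alpha_i-\alpha_0)(Y_i-\gamma_0)+R_i(\hat\gamma_i-\gamma_0),\label{eq:dec1}\\
z_i&=\{m(W_i,\tilde\gamma_i-\gamma_0)-\alpha_0(\tilde\gamma_i-\gamma_0)\}+Q_i(\hat\alpha_i-\alpha_0)+\Delta_i.\label{eq:dec2}
\end{align}
In each, the first term is a bounded martingale difference with second moment at most $C\,\E d_i^2$.

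Measure a random sequence by the norm $(\sum_{n\le N}n^{-2}\E S_n^2)^{1/2}$ of its partial sums. Bounded martingale differences have norm at most $C\sqrt{H_N}$. This covers the first terms above and the centered oracle scores.

If $\gamma_0=\sum_jt_jb_j$, use \eqref{eq:dec1} and
\[
R_i(\hat\gamma_i-\gamma_0)=R_i(\hat\gamma_i)-\sum_jt_jR_i(b_j).
\]
By \eqref{eq:once} and the triangle inequality, this has norm at most $CB\sqrt{H_N+\log p}$. If $\alpha_0=\sum_jt_jb_j$, use \eqref{eq:dec2} in the same way, applying \eqref{eq:once} also to $\Delta_i$. This proves the theorem.

In the corollary the inputs are independent with laws $P_i$. Lemma~\ref{lem:cap} and the argument just given use only DU under the law of the current input, so they remain valid. They bound the cumulative risk for the target $k^{-1}\sum_{i\le k}\E_{P_i}m(W,\gamma_0)$. This target is within $2A/\sqrt k$ of $\tau$, which adds at most $CH_K$. \qed

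\subsection{Proof of Theorem~\ref{th:eff}}

Constants may now depend on the fixed law. For a random sequence $y=(y_i)$ define the seminorm
\[
[y]=\limsup_{N\to\infty}\frac1{H_N}\sum_{n\le N}n^{-3/2}\,\E\Big|\sum_{i\le n}y_i\Big| .
\]
We show that $[z]=0$. Since $\E\eta_i^2\to0$, Lemma~\ref{lem:cap} gives
\begin{equation}\label{eq:small}
\E\Lambda_N=o(H_N),\qquad\sum_{i\le N}\E d_i^2/i=o(H_N).
\end{equation}

\textbf{Step 1: Martingale terms.} For martingale differences $y_i$, Cauchy--Schwarz bounds the sum in the definition of $[y]$ by $(2H_N\sum_{i\le N}\E y_i^2/i)^{1/2}$. By \eqref{eq:small}, the first terms of \eqref{eq:dec1} and \eqref{eq:dec2} have seminorm zero.

\textbf{Step 2: Streams with small variance.} Suppose a Type II stream satisfies
\[
\limsup_NH_N^{-1}\sum_{i\le N}\E\xi_i^2/i\le\epsilon^2,\qquad0<\epsilon\le1 .
\]
Then \eqref{eq:II} with $g=\lceil1/\epsilon\rceil$ and \eqref{eq:small} give $[\xi]\le1/g+6g\epsilon^2\le13\epsilon$. Since $\E\Delta_i^2\le C(\E d_i^2+\E\eta_i^2)$, it follows that $[\Delta]=0$.

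\textbf{Step 3: The dense function.} Suppose $\gamma_0=\sum_jt_jb_j$, and fix $\epsilon\in(0,1)$. Choose a finite rational combination $\phi=\sum_j\phi_jb_j$ with $\sum_j|\phi_j-t_j|\le\epsilon$. Then
\[
\E R_i(\hat\gamma_i-\phi)^2\le C(\E\eta_i^2+\epsilon^2),
\]
and this stream is normalized by a constant between $1$ and $2A(A+B+1)$. Step~2 gives $[R(\hat\gamma-\phi)]\le C\epsilon$.

It remains to treat $R_i(\phi-\gamma_0)$. For horizon $N$, split the expansion of $\phi-\gamma_0$ at $J=\lceil N^{1/a}\rceil$. For each $j\le J$, \eqref{eq:once} and Cauchy--Schwarz give
\[
\sum_{n\le N}n^{-3/2}\,\E\Big|\sum_{i\le n}R_i(b_j)\Big|\le C\sqrt{H_N(H_N+\log J)}\le CH_N .
\]
These terms together contribute at most $C\epsilon H_N$. For large $N$ the remaining terms form the function $r=-\sum_{j>J}t_jb_j$. By \eqref{eq:tail}, $\E|R_i(r)|\le2A\|r\|\le C/N$, so $r$ contributes $O(N^{-1/2})$. Hence $[R(\phi-\gamma_0)]\le C\epsilon$.

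Since $\epsilon$ is arbitrary, \eqref{eq:dec1} gives $[z]=0$. If instead $\alpha_0$ is dense, apply this step to $Q_i(\hat\alpha_i-\alpha_0)$ and use \eqref{eq:dec2}.

\textbf{Step 4: Conclusion.} Let $a_n=\sqrt n\,\E|\tilde\theta_n-\bar\theta_n|$. We have shown that
\[
\epsilon_N:=\frac1N+\sup_{N'\ge N}\frac1{H_{N'}}\sum_{n\le N'}\frac{a_n}n
\]
decreases to zero. Put $\mathcal N=\{n:a_n\le\sqrt{\epsilon_n}\}$. By Markov's inequality, $\mu([1,N]\setminus\mathcal N)\le\sqrt{\epsilon_N}\,H_N$. So $\mathcal N$ has logarithmic density one, and $a_n\to0$ along it. The central limit theorem for $\bar\theta_n$ gives the limit law. The pilot scores differ from the oracle scores by at most $C\,\E\eta_i^2\to0$ in mean square, which gives consistency of the sample variance. \qed

\section{Proof of Theorem~\ref{th:lower}}

\textbf{Step 1: A family of laws.} For $|c|_1\le1/2$ put $h_c(z)=c'z$, and define $P_c$ as follows. Let $D$ be a fair coin. Given $D=1$, let $Z$ be uniform on the cube and let $Y\in\{-1,1\}$ have mean $h_c(Z)$. Given $D=0$, let $Y=0$ and let $Z$ have density $1+h_c$ relative to the uniform law. Then
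\[
\gamma_0=Dh_c(Z),\qquad\alpha_0=D\{2+h_c(Z)\},\qquad\theta_0=|c|_2^2/2 .
\]
Also $\E\, m(W,\gamma)^2=\E\,\alpha_0\gamma^2\le\frac52\|\gamma\|^2$ and $\sigma^2\ge\E\,\alpha_0^2(1-h_c^2)\ge27/32$. So $P_c\in\mathcal P_p$.

Let $U=YZ$ if $D=1$, and $U=Z$ otherwise. Under $P_0$ the vector $U$ is uniform, and $dP_c/dP_0=1+h_c(U)$.

\textbf{Step 2: A prior with many scales.} Take integers $n_k$ and $M_k\ge\max(n_k,8)$, and numbers $T^{(k)}\ge1$, such that
\begin{equation}\label{eq:budget}
\log M_k\le\sqrt{n_k},\qquad\sum_k\frac{T^{(k)}}{\sqrt{\log M_k}}\le\frac1{48}.
\end{equation}
Set
\[
r_k=\sqrt{\frac{\log M_k}{8n_k}},\qquad s_k=\Big\lceil\frac{8T^{(k)}}{r_k^2\sqrt{n_k}}\Big\rceil .
\]
Then $s_kr_k\le24T^{(k)}/\sqrt{\log M_k}$. Hence $\sum_ks_kr_k\le1/2$, and in particular $s_k\le1/(2r_k)\le\sqrt{n_k}$.

Reserve disjoint blocks of coordinates, the $k$th consisting of $s_k$ groups of size $M_k$. Draw the blocks of $c$ independently. With probability $1/2$, block $k$ is zero. Otherwise it equals $r_k$ on a set $S$ containing one uniformly chosen coordinate from each group, and is zero elsewhere.

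We claim that for $n_k/2<n\le n_k$, on average over this prior,
\begin{equation}\label{eq:bayes}
\Pr\big(\sqrt n|\check\theta_n-\theta_0|\ge T^{(k)}\big)\ge1/4 .
\end{equation}
Condition on the other blocks, and let $c^0$ be the vector they form. The function $h_{c^0}(U)$ is independent of the coordinates of $U$ in block $k$. So the likelihood ratios of $P_{c^0+r_k1_S}$ and $P_{c^0+r_k1_{S'}}$ relative to $P_{c^0}$ have inner product
\[
1+r_k^2|S\cap S'|\;\E_{P_0}\frac1{1+h_{c^0}(U)}\le1+2r_k^2|S\cap S'| .
\]
For independent $S,S'$, the overlap is binomial with parameters $s_k$ and $1/M_k$. The $\chi^2$ divergence of the mixture of $n$-fold products from $P_{c^0}^n$ therefore satisfies
\[
1+\chi^2\le\big(1+e^{2nr_k^2}/M_k\big)^{s_k}\le\exp(s_kM_k^{-3/4})\le\exp(M_k^{-1/4})\le2 .
\]
The total variation distance is at most $1/2$. The two possible values of $\theta_0$ differ by $s_kr_k^2/2\ge2T^{(k)}/\sqrt n$. Le Cam's two-point inequality gives \eqref{eq:bayes}.

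\textbf{Step 3: Part (i).} Let $M_k=M=\lfloor\sqrt p\rfloor$ and $T^{(k)}=T$. Use
\[
K=\big\lfloor\min\{\sqrt{\log M}/(48T),\ (\log_2N)/4\}\big\rfloor
\]
blocks, with $n_k$ distinct powers of two such that $(n_k/2,n_k]\subset[\sqrt N,N]$. For large $N$, we have $K\ge1$ and \eqref{eq:budget} holds. The blocks use at most $K\sqrt N M\le p-1$ coordinates.

The union $I$ of the $K$ intervals has $\mu(I)\ge K/2$. By \eqref{eq:bayes}, for some $c$ the $\mu$-average over $I$ of the error probabilities is at least $1/4$. They are then at least $1/8$ on a subset of measure at least $\mu(I)/8\ge K/16$.

\textbf{Step 4: Part (ii).} Let $M_k=n_k$ and $T^{(k)}=T_{n_k}$. Choose $n_1\ge8$ and $n_{k+1}\ge n_k^2$, growing fast enough for \eqref{eq:budget} to hold. Place the blocks consecutively. Dictionary indices in block $k$ are at most $3n_k^{3/2}$, and the block has squared $\ell_2$ norm at most $r_k/2\le n_k^{-1/3}$. Thus every $c$ in the support of the prior satisfies \eqref{eq:tail} with $a=1/9$, for both functions.

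By \eqref{eq:bayes} and the reverse Fatou lemma, the prior mean of
\[
\limsup_kP_c\big(\sqrt{n_k}\,|\check\theta_{n_k}-\theta_0|\ge T_{n_k}\big)
\]
is at least $1/4$. So this quantity is at least $1/4$ for some $c$. \qed

\end{document}
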